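# SOLVING THE PRODUCTION SMOOTHING PROBLEM EXACTLY IN A NEARLY LINEAR NUMBER OF ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Known requirements for one item must be met over $T$ periods, with time-dependent linear costs for producing, for storing, and for raising or lowering the production rate. If the data are nonnegative integers at most $U$, an exactly optimal schedule can be found deterministically in $T\log(TU)\cdot\mathrm{polylog}(T\log U)$ operations of real arithmetic. The requirement schedule may have any shape. The best published bound known to us is quadratic in $T$.

The same bound holds for staircase linear programs of fixed width whose degeneracy is limited in a precise sense, provided the feasible set is suitably bounded and an interior point is given. Programs in general position meet the degeneracy condition. The smoothing problem meets it for all data, because of a property of broken lines.

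## TABLE OF CONTENTS

1. Introduction
2. The Smoothing Problem and Staircase Programs
3. A Property of Broken Lines
4. Duality and the Central Path
5. Condensing a Block
6. Recomputing the Center
7. The General Procedure
8. Relation to Earlier Results

## 1. INTRODUCTION

In a dynamic linear program only a few quantities pass from one period to the next. One would therefore hope to solve it with work roughly proportional to the number of periods.

Johnson and Dantzig [1] sought such a special method for production smoothing, a problem also studied by Hoffman and Jacobs [2]. They gave a direct construction for expanding production with convex cumulative requirements. For the other cases they gave a graphical iteration, with no bound on its length. The interior point method of Dong, Lee and Ye [3] takes nearly linear time for each digit of accuracy. But guaranteeing an exact answer takes on the order of $T$ digits, so the resulting bound is quadratic.

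We remove this extra factor of $T$. The method follows the central path and rests on three facts.

(1) The variables of a stretch of $m$ periods can decline by only about $m\log(TU)$ binary orders of magnitude before they become negligible for that stretch. This holds even when different variables decline at different times.

(2) Variables that become negligible together with their reduced costs form a cone. In the smoothing problem this cone can be replaced by a bounded number of inequalities, however long the stretch.

(3) A central point can be recomputed at a cost governed by how far it moves.

An *operation* is an addition, subtraction, multiplication, division, square root or comparison of real numbers. We make no claim about bit complexity. The constants and the powers of logarithms are large, and the method is not offered for practical use.

## 2. THE SMOOTHING PROBLEM AND STAIRCASE PROGRAMS

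For $t=1,\dots,T$ let

$r_t$ = the given requirement,

$x_t$ = the amount produced,

$u_t$ = the stock at the end of the period,

$y_t,\ y_t^*$ = the increase and the decrease in the production rate.

The values $x_0,u_0$ are given. The problem is to

$$\text{minimize}\quad \sum_t (c_tx_t+d_tu_t+e_ty_t+e_t^*y_t^*)\tag{1}$$

subject to

$$u_t=u_{t-1}+x_t-r_t,\qquad x_t=x_{t-1}+y_t-y_t^*,\qquad x_t,u_t,y_t,y_t^*\ge0.\tag{2}$$

The *expanding* problem omits $y^*$. Throughout, $T,U\ge2$.

**Theorem 1:** If all data are nonnegative integers at most $U$, an exactly optimal solution of (1)–(2), or of the expanding problem, can be found deterministically in $O\big(T\log(TU)\log^c(T\log U)\big)$ operations. Here $c$ is an absolute constant.

An example shows why many digits matter. Let the stock vanish at the times $3j$, and let the rate change only after the periods $3j+1$. Successive rates then satisfy $m_j+2m_{j+1}=r_{3j+1}+r_{3j+2}+r_{3j+3}$. Basic solutions can thus have denominators as large as $2^{T/3}$.

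A *staircase program of width $k$* minimizes a linear cost over variables $w\ge0$ divided into $T$ stages. Each stage has at most $k$ variables and at most $k$ equations of its own. Consecutive stages are joined by at most $k$ equations, each equating an affine function of one stage to an affine function of the next.

A *block* is an interval of stages. A *solution* of a block satisfies the equations lying wholly inside it, with no restriction on signs. A *variation* is a difference of two solutions. The *port* $z$ lists the at most $2k$ affine functions through which the block is joined to its neighbors.

A *pattern* is a partition $(P,Z,D)$ of the variables of a block. Its *cone* is the set of changes of the port produced by variations $h$ with $h_D=0$ and $h_Z\ge0$. The pattern is *consistent* if

- some solution has $w_Z=0$ and $w_D=0$, and
- on the solutions with $w_D=0$, the cost is an affine function of the port.

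The program is *$F$-tame* if the cone of every consistent pattern of every block has at most $F$ facets.

**Theorem 2:** Fix $k$ and $F$. Let an $F$-tame staircase program of width $k$ have integer data of absolute value at most $U$. Suppose all feasible points have coordinates at most $U$, and a feasible point $w^0$ with coordinates at least $1/U$ is given. Then exactly optimal primal and dual solutions can be found deterministically in $O\big(T\log(TU)\log^c(T\log U)\big)$ operations. The constants depend only on $k$ and $F$.

Programs in general position are tame. Suppose that in each block, with $m$ equations, the right side is not spanned by fewer than $m$ columns. Suppose also that no circuit of the matrix of its equations and port rows has zero cost. A consistent pattern then has $|P|\ge m$ and $|P|+|Z|\le m+2k$. Hence $|Z|\le2k$, and $F=4^k$ will do.

## 3. A PROPERTY OF BROKEN LINES

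**Theorem 3:** In the smoothing or expanding problem, with or without upper bounds on the variables, the cone of every pattern is generated by at most 3264 vectors of $\mathbb R^4$. Hence these problems are $F$-tame for an absolute constant $F$.

Proof: Plot the variation of stock as a broken line. Its heights, slopes and bends are the variations of $u$, $x$ and $y-y^*$. A pattern confines each height, slope and bend to one of $\{0\}$, $[0,\infty)$, $(-\infty,0]$, $\mathbb R$. The port records a height and a slope for the first segment and for the last. (Blocks at the ends of the horizon have cones of dimension at most two.)

Restricting the signs of the four port coordinates splits the cone into 16 pointed cones of the same kind. Fix one. At most four of its extreme rays have a zero first or last segment. Take any other extreme ray, and extend its first segment to a line $\ell$.

*If $\ell$ is not horizontal, it vanishes at a time $p$ where the height is restricted, and no admissible broken line realizing the ray bends at or before $p$.*

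To see this, take a realization whose first bend is at $\tau$. If $\ell$ has no such zero before $\tau$, the part before $\tau$ can be rotated slightly, either way, about its right end. This changes the first segment and not the last, contradicting extremality. A realization with no bend and no such zero can be moved freely as a line, which is again a contradiction.

Now suppose five extreme rays have falling first lines with zeros $p_1<\dots<p_5$, and realizations $h_1,\dots,h_5$. By $h_5$, positive heights and negative slopes are allowed everywhere before $p_5$. The restrictions at $p_2,p_3,p_4$ therefore read "height $\ge0$." So for $j=1,2,3$, the first upward bend $\tau_j$ of $h_j$ lies strictly between $p_j$ and $p_{j+1}$.

Add to $h_2$ a small tent supported on $[\tau_1,\tau_3]$ with its peak at $\tau_2$. The result is admissible:

- Heights only rise.
- Upward bends are allowed at $\tau_1$ and $\tau_3$, and the bend at $\tau_2$ stays positive.
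- Slopes stay negative before $\tau_2$ and only fall after it.

It realizes the second ray and bends at $\tau_1<p_2$, which is impossible.

The same argument applies to rising lines. Up to positive multiples there are thus at most $4+4+2=10$ first lines. By reversing time there are at most 10 last lines. Each choice of both gives at most two extreme rays. The total is at most $16(200+4)=3264$. ∎

Theorem 1 now follows from Theorem 2. Put $R=\max(x_0,\sum r_t)$. Replacing each $x_t$ by $\min(x_t,R)$, with the least corresponding $y,y^*$, preserves feasibility and does not raise the cost. We may therefore bound every variable by $4T^2U$, adding slack variables. The schedule $x_t=R+t$ has all variables and slacks at least 1, once 1 is added to both $y_t$ and $y_t^*$ when the latter is present.

The next four sections prove Theorem 2.

## 4. DUALITY AND THE CENTRAL PATH

A *pair* $(w,s)$ for a linear program consists of a positive solution $w$ and a positive vector $s$ of reduced costs. The latter means that $\text{cost}-s\cdot w$ is constant over all solutions. The numbers $w_is_i$ are the *products* of the pair. Any two pairs satisfy

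$$w\cdot s'+w'\cdot s=w\cdot s+w'\cdot s'.\tag{3}$$

If a pair exists, then for each $\mu>0$ exactly one pair has all products equal to $\mu$. This is the *center* $(w(\mu),s(\mu))$, and $w(\mu)$ minimizes $\text{cost}/\mu-\sum\ln w_i$.

Write $\chi(a)=a+1/a-2$, so that $\chi(a)\ge\ln^2a$. Suppose two pairs have products $\mu$ and $\kappa\mu$ respectively, with $\kappa\le1$, apart from exceptional variables whose products total at most $\rho\mu$. For each other variable let $a_i$ be either $w_i'/w_i$ or $s_i'/s_i$. Then (3) gives

$$\sum_i\big[(1-\kappa)(a_i-1)+\kappa\chi(a_i)\big]\le\rho.\tag{4}$$

Each term equals $a_i+\kappa/a_i-1-\kappa$.

Put $n=kT$, enlarged if necessary to exceed a suitable constant, and $\lambda=\lceil\log_2(nU)\rceil$. Halve the horizon repeatedly to obtain a balanced binary tree of blocks. For a block $B$ of height $h$ put $L_B=2^h\lambda$, so that $\sum_BL_B=O(T\lambda\log T)$.

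By Cramer's rule, the subspaces and cones defined by the equations of $B$ have descriptions in numbers of $O(L_B)$ bits. We also use Hoffman's bound [4]. For these systems it says that a point violating a feasible system by $\varepsilon$ lies within $2^{O(L_B)}\varepsilon$ of a feasible point.

Let $\mu_0$ be the least power of two that is at least $nU^2$.

**Lemma 1:** Fix a constant $C'$. For each block $B$ there is a nondecreasing function $\Phi_B$ on $(0,\mu_0]$, of total variation $O(L_B)$, with the following property. Let $\mu_2\le\mu_1$ and $\beta\ge2^{-C'L_B}$. If some $w_i(\mu)$ or $s_i(\mu)$ of $B$ is at least $R\beta$ at $\mu_1$ and at most $\beta$ at $\mu_2$, then

$$\Phi_B(\mu_1)-\Phi_B(\mu_2)\ge\ln R-O(\log n).$$

The constant in the last term does not depend on $C'$.

Proof: Let $S(\mu)$ be the set of feasible points within $n\mu$ of the optimal cost. It contains $w(\mu)$. Each of its points has $w\cdot s(\mu)\le2n\mu$, and hence $w\le2n\,w(\mu)$.

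Let $N$ be the space of variations of $B$ that change neither port nor cost. Restrict $S(\mu)$ to $B$ and project it orthogonally along $N$. The image lies in a fixed affine space of dimension at most $2k+1$. Every nonnegative preimage of a point of the image extends to a point of $S(\mu)$. Let $A(\mu)$ be the $\varepsilon$-neighborhood of the image in that affine space, where $\varepsilon=2^{-O(L_B)}$ is small enough.

We may assume $\tau=4n/R<1$. Shrink $A(\mu_1)$ by the factor $1-\tau$ toward the image of $w(\mu_1)$. Each point of the shrunken set is within $\varepsilon$ of the image of a nonnegative vector with $w_i\ge4n\beta$. If such a point lay in $A(\mu_2)$, Hoffman's bound would give a point of $S(\mu_2)$ with $w_i>2n\beta$, which is impossible.

So $A(\mu_2)$ and the shrunken set are disjoint subsets of $A(\mu_1)$. Therefore

$$\operatorname{vol}A(\mu_2)\le(2k+1)\,\tau\operatorname{vol}A(\mu_1).$$

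All these volumes lie between $2^{-O(L_B)}$ and $(nU)^{O(1)}$.

The same argument applies to the dual. There $N$ consists of the combinations of the equations of $B$ whose right side is zero. The dual level sets are bounded because $s\cdot w^0\le nU^2+n\mu_0$ on them. Let $\Phi_B$ be the sum of the logarithms of the primal and dual volumes. ∎

## 5. CONDENSING A BLOCK

A *condensed form* of $B$ is a substitute for $B$ in the program. It has a cone $K$ in port space, with lineality space $V$ and span $W$, and vectors $z^\circ\perp V$ and $\pi^\circ\in W$. The port is written

$$z=z^\circ+z^P+z^Z+z^D,\qquad z^P\in V,\quad z^Z\in W\cap V^\perp,\quad z^D\in W^\perp.$$

The form carries the cost $\pi^\circ\cdot z$ and three systems in separate nonnegative variables.

- The *P-system* has port $z^P$ and no cost.
- The *Z-system* has no cost. It has one variable $f\cdot z^Z$ for each inner facet normal $f\in W$ of $K$, scaled to maximum norm 1.
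- The *D-system* has port $z^D$, homogeneous equations, and a linear cost.

In each system the variables determine the port. We require two further properties.

(a) $K$ is the cone of a consistent pattern of the original block. The solutions with $w_Z=w_D=0$ have ports in $z^\circ+V$. On the solutions with $w_D=0$, the quantity $\text{cost}-\pi\cdot z$ is constant for some $\pi\in\pi^\circ+W^\perp$.

(b) Any change of $z^P$ in $V$ is produced by a change of the P-variables at most $2^{O(L_B)}$ times as large. Also $z^D$ is a linear function of the D-variables with coefficients at most $2^{O(L_B)}$.

By (a), $K$ has at most $F$ facets, and $K,V,W,z^\circ,\pi^\circ$ have $O(L_B)$ bits. The constant here does not grow from one level of the tree to the next.

Now let $B$ be a single stage, or a block whose two halves are condensed. Its *visible* variables are those of the stage, or the Z-variables of the halves. There are at most $g=\max(k,2F)$ of them. Divide them into classes $P,Z,D$. The P-variables and D-variables inside the halves keep their classes.

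Put $\Gamma=\Gamma_B=2^{CL_B}$, with $C$ so large that $\Gamma$ dominates all the factors $2^{O(L_B)}$ in this section. Given $\theta$ and $\mu\le\theta^2\Gamma^{-5}$, with $\theta\le1$, call a pair *separated* at $B$ if, within $B$,

- all products are within a factor $\Gamma^{1/2}$ of $\mu$,
- P-variables have $w_i\ge\theta$ and D-variables have $s_i\ge\theta$, and
- Z-variables have $w_i,s_i\le\theta\Gamma^{-4}$.

The same definition applies once $B$ is condensed.

**Lemma 2:** If some pair is separated at $B$, then $B$ has a condensed form with the same P-variables and D-variables. It can be computed from the forms of the halves and the classes in $O(1)$ operations.

For this form, any separated pair of either program, at any $\mu$, can be converted into a pair of the other. The conversion has these properties, up to factors $1\pm O(1/\Gamma)$ inside $B$.

(i) The values $w_i,s_i$ of all common variables are preserved.

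(ii) The new Z-variables have the same total product as the old ones. Their least product is at least a constant times the old least product. Their values are at most $\Gamma$ times the largest old value.

(iii) Each facet variable is a fixed nonnegative combination of the visible Z-variables. The nonzero coefficients lie between $2^{-O(L_B)}$ and $2^{O(L_B)}$.

Proof: *Construction.* Adjoin the ports $z^P$ of the halves to the visible vector $w_P$, and their ports $z^D$ to $w_D$. The joining equations, or the equations of the stage, define an affine set $J$ of vectors $(w_P,w_Z,w_D,z)$. It has bounded dimension and $O(L_B)$ bits. It carries the cost of the stage, or the terms $\pi^\circ\cdot z$ of the halves. Let $J_0$ be its direction space.

Let $J^*$ consist of the vectors $(s_P,s_Z,s_D,\pi)$ for which $\text{cost}-s\cdot w-\pi\cdot z$ is constant on $J$. Its direction space is $J_0^\perp$. A pair for the whole program, with multipliers for the ports, supplies a point of $J$ and a point of $J^*$.

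Property (b) for the halves has two consequences, each up to a factor $2^{O(L_B)}$. The adjoined parts of $w_D$ and $s_P$ are bounded by the corresponding values inside the halves. Changes in the adjoined parts of $w_P$ and $s_D$ can be absorbed inside the halves.

By separation, $(w_Z,w_D)$ and $(s_P,s_Z)$ are at most $\Gamma^{-3}$. By Cramer's rule, $J$ therefore has a point with $w_Z=w_D=0$, and $J^*$ has a point with $s_P=s_Z=0$.

Let $V$, $K$ and $W$ be the sets of ports of vectors in $J_0$ with $h_D=0$ and with $h_Z$ zero, nonnegative and arbitrary, respectively. Then $W^\perp$ is the set of $\pi$ occurring in $J_0^\perp$ with $s_P=s_Z=0$, and $V^\perp$ is the set occurring with $s_P=0$. Choose the two points just found so that the first has port $z^\circ\perp V$ and the second is $(0,0,\sigma,\pi^\circ)$ with $\pi^\circ\in W$.

Every vector of $J_0$ is a sum of three vectors of $J_0$,

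$$(h_P,0,0,z^P)+(h_P',h_Z',0,z^Z)+(h_P'',h_Z'',h_D'',z^D).\tag{5}$$

We take the third to be a fixed linear function of $h_D''$, and the second a fixed linear function of $h_Z'$. Both functions have norm $2^{O(L_B)}$. The vectors $(h_P,z^P)$, $(h_Z',z^Z)$ and $(h_D'',z^D)$ range independently over three subspaces.

The first subspace, translated to the chosen point and joined to the P-systems of the halves, is the new P-system. The third, with cost $\sigma\cdot w_D$ and joined to their D-systems, is the new D-system. The second is a provisional Z-system. Property (b) follows by multiplying the bounds down the tree, along which $L_B$ decreases geometrically.

*Conversion.* Formula (5) matches solutions of the two programs, in either direction. It leaves $z$ and $w_D$ unchanged. It changes $w_Z$ by $2^{O(L_B)}|w_D|$, and $w_P$ by $2^{O(L_B)}(|w_Z|+|w_D|)$.

The space $J_0^\perp$ has the mirror-image decomposition, with $P$ and $D$ exchanged. Its three subspaces are orthogonal to the three above, and are their complements by a count of dimensions. So the reduced costs are matched in the same way, with $\pi$ unchanged.

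All relative changes are $O(1/\Gamma)$ by separation. This remains true if the Z-variables are only bounded by $\theta\Gamma^{-3}$ and their products are smaller by a constant factor. That is the situation in the reverse direction, after the exchange described next.

*Exchange of Z-systems.* Converting the given pair yields positive vectors $w,s$ for the provisional Z-system. The vector $w$ lies over a port $q=z^Z$. The vector $s$ lies over a functional $\psi$, meaning that $s\cdot h=\psi\cdot z^Z(h)$ identically. Since $w>0$, the cone $K$ spans $W$. Since $s>0$, its lineality space is $V$, and the nonnegative vectors over any port form a bounded set.

Thus the provisional system and the facet system describe the same pointed cone. Farkas' lemma gives (iii).

Take positive $w,s$ over $q,\psi$ in either description, with least product $\omega$. In the other description let $X_i$ and $S_i$ be the largest $i$th coordinates of nonnegative vectors over $q$ and over $\psi$. By linear programming duality:

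- $X_i=\psi'\cdot q$, where $\psi'$ dominates the $i$th coordinate on nonnegative vectors.
- $S_i=\psi\cdot q'$, where $q'$ is the port of a nonnegative vector with $i$th coordinate at least 1.

Lift $\psi'$ and $q'$ to nonnegative $s'$ and $w'$ in the first description. Then

$$1\le\psi'\cdot q'=s'\cdot w'\le(s'\cdot w)(s\cdot w')/\omega=X_iS_i/\omega.$$

Averaging the maximizers over $i$ gives vectors whose products are at least $\omega/g^2$. Their total product is $\psi\cdot q$, as before. Their size is controlled by Cramer's rule. This proves (i) and (ii).

*Property (a).* For a single stage the classes themselves are the pattern. Otherwise, the conversion supplies a point of $J$ with $w_Z=w_D=0$ and positive visible $w_P$. It also supplies a point of $J^*$ with $s_P=s_Z=0$ and positive visible $s_D$.

In each half, use the pattern given by (a). Start from a solution vanishing on its $Z$ and $D$. The port prescribed by the first point is reached by a variation $h$ with $h_D=0$ and $h_Z\ge0$.

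By the second point, when the old sets $D$ vanish, the cost of $B$ is a constant plus $\pi\cdot z$ plus one term $\varphi\cdot z_{\rm half}$ for each half. Here $\varphi$ is a positive combination of the facet normals of class $D$, plus a vector of $W_{\rm half}^\perp$. By Farkas' lemma, $\varphi$ acts on variations vanishing on the old $D$ as a nonnegative combination $\eta$ of the old Z-coordinates. It vanishes on $h$.

Move the support of $h_Z$ to $P$ and the support of $\eta$ to $D$. In the cone of the half, this drops the facets of class $P$ and makes those of class $D$ tight. Joining the halves gives a consistent pattern with cone $K$, as (a) requires. ∎

A *model* is the program obtained by condensing some blocks, each after its halves. The other blocks are *open*. A visible variable placed in class $P$ or $D$ is *hidden* at that block. Its *slow value* is $w_i$ for class $P$ and $s_i$ for class $D$.

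## 6. RECOMPUTING THE CENTER

A *tree problem* has $O(n)$ nodes, bounded degree, and height at most $H=O(\log n)$. Each leaf holds one positive variable. Each node has a port of bounded dimension, determined by the variables below it. An inner node imposes linear equations and a linear cost on its own port and those of its children. The *center* minimizes the total cost minus $\sum\ln w_i$.

An *update* replaces a set of nodes that contains all ancestors of its members, and reattaches the remaining subtrees. It supplies a starting value for each new leaf.

- The *size* of an update is the number of nodes removed or created.
- Its *energy* is $\sum\chi(w_i^{\rm new}/w_i^{\rm old})$. Starting values serve as $w^{\rm old}$ at new leaves.
- The *motion* over an interval of updates is $\sum\min\{1,\ln^2(w_i^{\rm end}/w_i^{\rm start})\}$, taken over the leaves not replaced in the interval.

**Lemma 3:** Consider a sequence of updates, the first of which builds the tree. Suppose every problem in it has a center. Suppose the sizes and energies total at most $M\ge n$, and the motions over any family of disjoint intervals total at most $M$. Then $M\,\mathrm{polylog}\,M$ operations suffice to keep at every leaf a recorded value within a factor 2 of the center, and to find the last center to relative accuracy $n^{-5}$.

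Proof: *Analyticity.* For a node $v$, let $G_v(z)$ be the minimum of the objective below $v$ when its port is $z$. Define the distance between two ports as the Euclidean distance between the logarithms of their minimizers. The corresponding distance at a child is no greater.

Let $\bar w$ be the minimizer at $\bar z$, and write $w_i=\bar w_i(1+\xi_i)$. Let $\xi^0$ be the shortest variation changing the port by $\Delta$, and call $|\xi^0|$ the local norm of $\Delta$. Up to an affine function, $G_v(\bar z+\Delta)$ equals $\sum(\xi_i-\ln(1+\xi_i))$, where

$$\xi=\xi^0+\Pi\big(\xi^2/(1+\xi)\big).$$

Here $\Pi$ projects orthogonally on the variations that fix the port, and the quotient is taken coordinatewise.

For complex $\Delta$ with $|\xi^0|\le1/8$, this map is a contraction of the ball $|\xi|\le1/4$. The displayed sum is therefore holomorphic there and bounded by 1. Its Taylor polynomial of degree $d$ has error at most $2^{-d}$ for $|\xi^0|\le1/16$. Also, distance and local norm agree up to second order.

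*Records.* Let $\delta$ be a small constant times $H^{-2}$, and let $d$ be a large constant times $\log^2n$. Each node stores three things:

- a base port;
- the local norm there, correct to a factor $1\pm O(H\delta)$;
- a polynomial of degree $d$ approximating $G_v$, up to an additive constant, on the ball of radius $(10H-3\,\mathrm{height}(v))\delta$ about the base.

On these balls, stored norm and distance differ by at most $\delta/10$. We keep each child's base within $2\delta$ of the port induced by its parent's base. If the root is within $2\delta$ of its base, every node is then within $2(H+1)\delta$ of its own. The bases of the leaves are the recorded values.

Given a port of $v$, minimize the local cost plus the children's polynomials over their balls. The number of unknowns is bounded. Bisection with Renegar's decision method [5], which is polynomial in the degree for formulas of bounded size and dimension, does this in $d^{O(1)}$ operations. If the polynomials have error $\varepsilon$, we obtain $G_v$ to within $O(\varepsilon)$. By strong convexity we obtain the children's ports to within $O(\sqrt\varepsilon)$.

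To *refresh* $v$ at a new port, locate its children's ports and refresh each child that is farther than $\delta$ from its base. Compute the norm at $v$ by minimizing the sum of the children's squared norms. This loses a factor $1+O(\delta)$ per level. Then evaluate $G_v$ on a net of relative mesh $1/(2d^2)$ in the new ball, and fit a polynomial by least squares. The radii ensure that all minimizers needed lie in the children's balls. At a leaf use the series for the logarithm.

A polynomial of degree $d$ bounded by 1 on the unit ball has gradient at most $d^2$ there [6]. Its maximum on the ball is thus at most twice its maximum on the net. Errors therefore grow by a factor $d^{O(1)}$ per level. They never exceed $d^{O(H)}2^{-d}$, which is below any power of $1/n$ that we need. One pass down the tree gives the center to the stated accuracy.

*An update.* Start from the bases of the retained subtrees and the starting values of the new leaves. Introduce a parameter $t\in[0,1]$. Shift the new equations by $1-t$ times their residuals, so that the starting point satisfies them at $t=0$. Add $(1-t)\zeta$ to the cost, where the linear function $\zeta$ cancels the new local costs and the gradients at the starting point. These gradients are obtained from the polynomials by finite differences.

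The center at $t=0$ is then the starting point, up to negligible error. A center exists for every $t$, by convex combination of the pairs at $0$ and $1$.

Carry $t$ and the partial sums of $\zeta$ as extra port coordinates at the new inner nodes. Give each such node a dummy leaf equal to $1+t$. The product $(1-t)\zeta$ is applied only at the root, so all the functions $G_v$ stay fixed as $t$ varies.

Let $E$ be the energy between the two ends of this path. It is at most a constant times the size plus the energy of the update. Write $s=1/w$, $a=w(1)-w(0)$ and $b=s(1)-s(0)$, so that $a\cdot b=-E$. Between any two values of $t$, the vectors $\Delta w-a\Delta t$ and $\Delta s-b\Delta t$ are orthogonal. Hence

$$\sum_i\chi(w_i'/w_i)=-\Delta w\cdot\Delta s\le\Delta t\,\Delta\Xi,\qquad\Xi=-(a\cdot s+b\cdot w).\tag{6}$$

Thus $\Xi$ is nondecreasing, and its total increase is $2E$.

Advance $t$ in steps, refreshing the root after each. Halve the step whenever the root's polynomial shows that the center would move by more than $\delta$. By (6) there are $O(1+E/\delta^2)$ steps. At $t=1$, refresh the new nodes without the extra coordinates.

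*The count.* There are $S=O(M/\delta^2)$ steps in all. An interval of steps splits into at most four pieces: the end of one update, a run of whole updates, a move to a starting point, and the beginning of another update. A move to a starting point has motion at most a constant times the size of its update. By the hypothesis and (6), the motions over disjoint intervals of steps therefore total $O(M)$.

Apart from the refreshes prescribed above, a node is refreshed only after moving at least $\delta/2$ since its last refresh. That interval of steps is a union of $O(\log S)$ dyadic intervals. In one of them the node's variables have motion $\Omega(\delta^2/\log^2S)$. There are $O(\log S)$ dyadic lengths, and each variable lies below $O(H)$ nodes. So there are $O(MH\delta^{-2}\log^3S)$ refreshes, each costing $d^{O(1)}$ operations. ∎

## 7. THE GENERAL PROCEDURE

The center of a model at $\mu$ is the center of a tree problem. Each open block is a node. Each condensed block gives one node for its P-system and one for its D-system.

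Divide all variables and ports of the D-systems by $\mu$. These systems are homogeneous and the P-systems have no cost. Consequently *$\mu$ appears only at the open nodes*. The leaf of a hidden variable holds its slow value or the reciprocal of that value.

To begin, $w^0$ is the center at $\mu=1$ for the cost vector $1/w^0$. Double $\mu$ up to $\mu_0$, and then switch to the true cost. By (4) each doubling has energy at most $n$. The switch has energy at most 2, since either cost divided by $\mu_0$ varies by at most 1 on the feasible set.

Put $Q=24(g+1)$. Repeat the following steps until $\mu\le\Gamma_{\rm root}^{-3Q}$. Each halving, opening and condensing is one update.

**Step 1.** Halve $\mu$, replacing the open nodes and their leaves.

**Step 2.** Flag each condensed block $B$ that has a hidden variable with recorded slow value below $\theta_B\Gamma_B$. Open the flagged blocks and their condensed ancestors, from the top down. A recorded value need only be tested when it changes.

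*Interpretation:* A quantity that was treated as positive is approaching zero.

**Step 3.** From the bottom up, condense every open block $B$, other than the root, that has $\mu\le\Gamma_B^{-3Q}$. Choose

$$\theta_B=\Gamma_B^{-Q/2-12j},\qquad1\le j\le g+1,$$

so that no visible variable has recorded $\max(w_i,s_i)$ in $[\theta_B\Gamma_B^{-8},\theta_B\Gamma_B^2]$. This is possible because the $g+1$ intervals are disjoint. Variables below the interval go to $Z$. The others go to $P$ or $D$, according as $w_i$ or $s_i$ is larger.

*Interpretation:* A gap in magnitudes distinguishes the degenerate variables from the rest.

Note that $\theta_B\le\theta_{B'}\Gamma_B^{-12}$ for every block $B'$ below $B$.

Existing variables take their recorded values as starting values. On condensing, the facet variables take the combinations (iii) of recorded values. On opening, each restored variable takes its maximum over the nonnegative vectors of the provisional Z-system whose facet values do not exceed the recorded ones. These starting values are within constant factors of the pair supplied by Lemma 2.

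That pair has products $\mu(1\pm n^{-3})$, except for boundedly many that are within a constant factor of $\mu$. So the new model has a center, and (3) shows that *each opening or condensing has energy $O(1)$*.

**Validity.** We claim that at every center, for every condensed block $B$,

$$\text{slow values hidden at }B\ \ge\ \theta_B\Gamma_B^{1/2},\qquad w_i,s_i\le\theta_B\Gamma_B^{-5}\ \text{ for the facet variables of }B\text{ still present}.\tag{7}$$

Suppose this has held so far. Then Lemma 2 applies to the next opening, and the choice of $\theta_B$ makes it apply to the next condensing. The next update changes each surviving value by at most a factor $O(n)$. A facet variable of a block $B$ appears, or reappears, with values $O(\theta_B\Gamma_B^{-7})$. So the next center satisfies (7) up to a factor $O(n)$.

This is enough to apply Lemma 2 repeatedly, from the top down, and convert any center reached so far into a pair of any less condensed model. The total product is preserved up to negligible error. The least product falls by at most a constant factor per level, hence by $n^{O(1)}$ in all. Separation persists when $C$ is large.

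Take two moments with $\rho$ openings and condensings between them. Convert both centers to the model in which just the blocks condensed throughout are condensed. Only $O(\rho)$ of its variables were not present throughout, and their products total $O(\min(\rho,n))\mu$. Therefore:

($*$) Inequality (4) holds between the two centers, with right side $O(1+\min(\rho,n))$, for the variables present throughout. In particular, neither $w_i$ nor $s_i$ grows by more than a factor $O(n)$ while the variable is present.

This gives the second half of (7). Since $w_is_i=\mu$, it also shows that no value falls by more than a factor $O(n)$ over two rounds. Each hidden variable was created, or passed the test of Step 2, within the last two rounds. This gives the first half of (7), and the claim follows.

**The decline of hidden variables.** Convert a center all the way to the original program. By (3) and the lower bound on products, the result is within a factor $n^{O(1)}$ of the true center.

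By (iii), a variable hidden at $B$ therefore has primal value within a factor $n^{O(1)}$ of $\max_i\alpha_iw_i(\mu)$. The maximum runs over original variables of $B$. The $\alpha_i$ are fixed while $B$ stays condensed, and the nonzero ones lie between $2^{-O(L_B)}$ and $2^{O(L_B)}$.

Suppose its slow value falls by a factor $R$ between $\mu_1$ and $\mu_2$. For class $P$, apply Lemma 1 to the $w_i$ that attains the maximum at $\mu_1$. For class $D$, apply it to the $s_i$ whose index attains the maximum at $\mu_2$. By (7) we may take $\beta\ge\theta_B/\Gamma_B$. In both cases

$$\ln R\le\Phi_B(\mu_1)-\Phi_B(\mu_2)+O(\log n).\tag{8}$$

A flag at $B$ requires $R\ge\Gamma_B/4$ since the block was last condensed. For large $C$, (8) shows that each block is flagged $O(1)$ times. Hence there are $O(T\log T)$ openings and condensings, each of size $O(\log T)$. A block is open at Step 1 in only $O(L_B)$ rounds. The sizes of all updates thus total $O(T\lambda\log T)$.

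**Energy and motion.** Each period during which a variable is hidden contributes the logarithm of its initial slow value divided by its final, or current, slow value. Let $\Psi$ be the sum of the contributions so far. By (8) and ($*$), $|\Psi|=O(T\lambda\log T)$ at all times.

Consider an interval whose updates have total size $\nu$. If it contains no halving, ($*$) with $\kappa=1$ bounds its motion by $O(\nu)$.

If it contains a halving, then $\kappa\le1/2$, and all but $O(\nu)$ of the variables present throughout are hidden throughout. For these let $a_i$ be the ratio of slow values. Each of the $O(\nu)$ hidden periods that begin or end in the interval contributes at least $-O(\log n)$ to $\Delta\Psi$. So ($*$) gives

$$\sum_{\rm hidden}(a_i-1-\ln a_i)+\kappa\sum_i\chi(a_i)\le\Delta\Psi+C''\nu\log n.\tag{9}$$

The left side is nonnegative. Up to a constant factor it bounds the motion. For a single halving it also bounds the energy, apart from $O(\nu)$.

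The right side is the increase of $\Psi^*=\Psi+C''(\log n)(\text{total size so far})$. Thus $\Psi^*$ does not decrease across any interval containing a halving. Given disjoint intervals of this kind, take every other one. The gaps between them contain halvings too, so their increases total at most $2\sup|\Psi^*|$. The remaining intervals are treated in the same way.

The $O(\lambda)$ initial updates add only $O(n\lambda)$ to these totals. Lemma 3 therefore applies with $M=O(T\lambda\log^2T)$.

**The exact solution.** At the end, open all blocks and obtain the true center to relative accuracy $n^{-5}$. The estimates above cover these $O(T)$ further updates.

Write $L=L_{\rm root}$. By strict complementarity, each index has either an optimal $w_i^*\ge2^{-O(L)}$ or an optimal $s_i^*\ge2^{-O(L)}$. By (3), $w(\mu)\ge w^*/n$ and $s(\mu)\ge s^*/n$. Since $\mu$ is now far smaller than these bounds, comparing $w_i$ with $s_i$ identifies the set $D$ of variables that vanish in every optimum.

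By Hoffman's bound, some solution with $w_D=0$ agrees with the computed values outside $D$ to relative accuracy $O(n^{-5})$. Minimize the sum of squared relative deviations outside $D$, subject to the equations and $w_D=0$. The minimizer is positive outside $D$, so it is feasible and exactly optimal. Elimination stage by stage finds it in $O(T)$ operations. The dual is treated in the same way. This proves Theorem 2, and with it Theorem 1. ∎

## 8. RELATION TO EARLIER RESULTS

Theorem 1 covers both problems of [1], including the conditions $x_t\ge0$ that are handled there by a separate adjustment. Theorem 3 was suggested by the observation in [1] that every basic solution can be drawn with a ruler.

The randomized method of [3] applies to all programs of bounded treewidth. At fixed width it takes about $T\log(1/\varepsilon)$ operations for accuracy $\varepsilon$, which gives about $T^2\log U$ for an exact solution. Theorem 2 saves a factor of about $T$, under its hypotheses.

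Tardos's theorem [7] makes the smoothing problem strongly polynomial, and the recent preprint [8] states a strongly polynomial bound for all linear programs. Neither bound is nearly linear. Ours is not strongly polynomial, because of the factor $\log U$. Durfee, Gao, Rao and Wild [9] give fast approximation algorithms for fitting under second-difference constraints in the maximum norm, where the underlying task is a feasibility test.

Several ingredients have known origins. Separating variables by magnitude along the central path is the idea of Vavasis and Ye [10], developed by Allamigeon, Dadush, Loho, Natura and Végh [11]. Implicit storage of the iterate on a tree is used in [3], and dyadic schedules for lazy updates are described in [12]. Local polynomial expansions on a tree recall the multipole method [13]. The final projection is due to Ye [14].

We have not settled whether tameness can be dropped from Theorem 2. It is used only to bound the number of facets that a condensed block passes to its parent.

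## REFERENCES

[1] Johnson, S., G. Dantzig, A Production Smoothing Problem, The RAND Corporation, Paper P-610, 1955.

[2] Hoffman, A. J., W. Jacobs, Smooth Patterns of Production, Management Science, Vol. 1, 1954.

[3] Dong, S., Y. T. Lee, G. Ye, A Nearly-Linear Time Algorithm for Linear Programs with Small Treewidth: A Multiscale Representation of Robust Central Path, Proceedings of STOC, 2021.

[4] Hoffman, A. J., On Approximate Solutions of Systems of Linear Inequalities, Journal of Research of the National Bureau of Standards, Vol. 49, 1952.

[5] Renegar, J., On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Journal of Symbolic Computation, Vol. 13, 1992.

[6] Kellogg, O. D., On Bounded Polynomials in Several Variables, Mathematische Zeitschrift, Vol. 27, 1928.

[7] Tardos, É., A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs, Operations Research, Vol. 34, 1986.

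[8] Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations, arXiv:2612.15390, 2026.

[9] Durfee, D., Y. Gao, A. B. Rao, S. Wild, Efficient Second-Order Shape-Constrained Function Fitting, arXiv:1905.02149, 2019.

[10] Vavasis, S. A., Y. Ye, A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix, Mathematical Programming, Vol. 74, 1996.

[11] Allamigeon, X., D. Dadush, G. Loho, B. Natura, L. A. Végh, Interior Point Methods Are Not Worse Than Simplex, arXiv:2206.08810, 2022.

[12] Lee, Y. T., S. S. Vempala, Tutorial on the Robust Interior Point Method, arXiv:2108.04734, 2021.

[13] Greengard, L., V. Rokhlin, A Fast Algorithm for Particle Simulations, Journal of Computational Physics, Vol. 73, 1987.

[14] Ye, Y., On the Finite Convergence of Interior-Point Algorithms for Linear Programming, Mathematical Programming, Vol. 57, 1992.
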